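# When Event Tables Need No Bias Correction

Claude

*Autonomous unpublished manuscript*

## Abstract

Stratified Sampling from Event Tables (SSET) over-samples the transitions that precede chosen events. In stochastic environments this distorts the replayed dynamics, yet the method is used without correction. We ask which policy the uncorrected method learns when it collects its own data. For every finite-horizon task with a win-or-lose outcome, we prove that tabular Q-learning with a table of complete winning episodes converges almost surely to an optimal policy. Its values stay biased, but in the limit the bias only multiplies all success odds by one constant. We also determine where this guarantee ends. With horizon $H$, event-table weight $\eta$ and history length $\tau<H$, the worst steady-state loss is exactly $\eta H/(\eta H+(1-\eta)\tau)$. With complete histories, the critical exploration rate is $H^{-3/2}$, and we find the exact limiting loss at that rate. For general rewards, only replay weights affine in the return can preserve action rankings, and a modified event table realizes such weights in every finite discounted MDP.

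## 1 Introduction

Reinforcement learning agents often replay their successes more frequently than they experience them. The Event Tables of Kompella et al. (2023) do so by copying the history of each event into a separate table that receives a fixed share of the updates. Those authors observe that this biases the Bellman target. Their theory assumes a correction and a fixed behavior policy. Their stochastic experiments instead rely on long histories to limit the bias, and the behavior follows the learned values. This paper analyzes the second setting.

Consider two actions that win with probabilities 1% and 2%, and an agent that mostly takes the second. If half of its updates come from a table of wins, it learns the values 0.34 and 0.51. Both are far from the truth, but their order is right.

With several steps there is no obvious reason for the order to survive. Every stochastic transition is distorted by a different amount, and Q-learning maximizes over the distorted dynamics. Indeed, with a fixed behavior policy it can turn a nearly certain win into a nearly certain loss. We show that letting the agent collect its own data repairs this. The distortion then depends on the same values that the agent is learning, and it reduces to a monotone change of scale.

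We make four contributions. (1) We prove that uncorrected SSET with complete histories converges to an optimal policy in stochastic goal tasks. (2) We compute its exact worst-case loss for every history length. (3) We find the sharp threshold for persistent exploration. (4) We identify the replay weights that can preserve rankings under general rewards, and give an event table that uses them.

## 2 Terminology

A *goal task* is a finite MDP with action set $A$, kernel $P$, and state layers $S_0=\{s_0\},S_1,\dots,S_H=\{\text{win},\text{lose}\}$. Each transition advances one layer. Early terminations are padded to length $H$, as in the analysis of Kompella et al. The values $V^\pi,Q^\pi$ are probabilities of winning, and $V^*,Q^*$ are the optimal ones. Every value function is fixed to 1 at win and 0 at lose. We assume that all nonterminal states are reachable and that $V^*(s_0)>0$.

The *default table* holds all transitions. The *event table* holds the last $\tau$ transitions of each winning episode and is sampled with probability $\eta\in(0,1)$. Histories are *complete* if $\tau=H$. Put

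$$\kappa=\frac{\eta H}{(1-\eta)\tau},\qquad \varphi_c(v)=\frac{(1+c)v}{1+cv}\quad(c\ge0).$$

The map $\varphi_c$ is an increasing concave bijection of $[0,1]$. It multiplies the odds $v/(1-v)$ by $1+c$.

Suppose a Markov policy $b$ fills both tables. Let $q=V^b(s_0)$, and let $d^b(s,a)$ be the probability that $b$ visits $(s,a)$. In the limit of large tables, a transition in one of the last $\tau$ steps is drawn with probability

$$d^b(s,a)P(s'|s,a)\left[\frac{1-\eta}{H}+\frac{\eta V^b(s')}{\tau q}\right].$$

On those steps the learner therefore sees the kernel

$$\hat P(s'|s,a)=P(s'|s,a)\,\frac{1+cV^b(s')}{1+cQ^b(s,a)},\qquad c=\frac{\kappa}{q}. \tag{1}$$

On earlier steps $\hat P=P$. If $q=0$, the event table is empty and we set $c=0$. We use (1) at unvisited pairs too, which corresponds to vanishingly rare exploration. The *replay values* $U(s,a)$ and $U(s)=\max_aU(s,a)$ are the optimal values under $\hat P$. They are the fixed point of Q-learning on these tables.

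For $\epsilon\in[0,1)$, a pair $(\pi,b)$ of Markov policies is an *$\epsilon$-steady state* if $\pi$ is greedy for the replay values of $b$, and $b(a|s)\ge(1-\epsilon)\pi(a|s)$ everywhere. This includes $\epsilon$-greedy behavior. Let $L(H,\tau,\eta,\epsilon)$ be the supremum of the loss $V^*(s_0)-V^\pi(s_0)$ over all goal tasks of horizon $H$ and all their $\epsilon$-steady states.

## 3 Related Work

Most work on replay bias aims to remove it. Examples include importance weights for prioritized replay (Schaul et al., 2016) and for hindsight replay (Schramm et al., 2022), and resampling among transitions that share a state and action (Miró López-Feliu & van Hoof, 2026). Blier & Ollivier (2021) show that hindsight replay is unbiased in deterministic environments. By contrast, we allow arbitrary transition noise and leave the bias in place. The correction weight displayed in Lemma 2 of Kompella et al. depends only on $(s,a)$. Applied in that form, it leaves tabular fixed points unchanged.

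Szlak & Shamir (2021) give the closest convergence theorem. If the replay distribution converges, then Q-learning converges to the values of a modified MDP. In our setting the replay distribution depends on the learned policy, so its convergence must be proved. We also show that the limiting policy is optimal in the original MDP. We know of no earlier guarantee of this kind for uncorrected success replay.

Ma et al. (2026) report large gains from drawing half of each batch from successful trajectories, which is our sampler with $\tau=H$ and $\eta=1/2$. For their return-weighted extension, they find that importance weighting hurts. Their evidence is empirical. Russo (2026) and Brun & Sun (2026) analyze policies that imitate the actions in successful episodes. Q-learning does not imitate those actions, and is affected instead through the conditioned dynamics.

Several of our tools are known from other settings. The one-step odds law is the classical property of case-control sampling (Prentice & Pyke, 1979). Eysenbach et al. (2021) represent values as classifier odds, with update weights computed by the classifier. Theorem 4(b) uses that representation but obtains the weights from table multiplicities. The ratio in Theorem 4(a) is the weighted utility of Chew (1983), and that part adapts the uniqueness argument for such utilities. The limit in Theorem 3 resembles Gaussian composition in differential privacy (Dong et al., 2022), and its upper bound uses the convexity comparison of El Karoui et al. (1998).

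## 4 Uncorrected Stratified Sampling from Event Tables

**Algorithm 1.** Start with empty tables of unlimited capacity and any $Q_1$ with entries in $[0,1]$. For $k=1,2,\dots$:

1. Fix a greedy policy for $Q_k$. Run one episode, replacing each action by a uniformly random one with probability $\epsilon_k$.
2. Add the episode to the default table. If it is a win, add its last $\tau$ transitions to the event table.
3. Choose the event table with probability $\eta$ if it is nonempty, and otherwise the default table. Draw $(s,a,s')$ uniformly from the chosen table.
4. Update that entry by $Q_{k+1}(s,a)=Q_k(s,a)+\alpha_k\big(V_k(s')-Q_k(s,a)\big)$, where $V_k=\max_aQ_k(\cdot,a)$ at nonterminal states.

We now state the main result. Full proofs of all statements are in the Appendix.

**Theorem 1.** *Let $\tau=H$, $\eta\in(0,1)$, and $\alpha_k=k^{-\omega}$ with $\omega\in(1/2,1)$. Let $\epsilon_k\to0$ be deterministic with $\epsilon_k=k^{-o(1)}$, for example $\epsilon_k=1/\ln(k+2)$. In every goal task, almost surely, all greedy actions of $Q_k$ are optimal for all large $k$, and*

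$$Q_k\to\varphi_{c^*}(Q^*),\qquad c^*=\frac{\eta}{(1-\eta)V^*(s_0)}.$$

*Proof sketch.* Decode the replay values as $W=\varphi_c^{-1}(U)$. Then $W$ satisfies the true Bellman equation, except that each successor is reweighted by $\rho=(1+cV^b)/(1+cW)$. Once the behavior is nearly optimal in later layers, $\rho$ is close to 1 there, uniformly in $c$. The current layer then ranks its actions correctly. A tracking argument transfers this from the replay values to the iterates. ∎

The feedback from values to behavior is essential.

**Proposition 1.** *Let $\tau=H=2$, $\eta\in(0,1)$ and $\delta\in(0,1/3)$. There is a goal task with $V^*(s_0)=1-\delta$, and a fixed behavior policy of full support, for which the policy that is greedy for the replay values wins with probability at most $2\delta$.*

## 5 Histories, Exploration, and General Rewards

### 5.1 Short Histories

One might expect the loss to fade as $\tau/H$ approaches 1. In the worst case it does not.

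**Theorem 2.** *We have $L(H,H,\eta,0)=0$, while for $1\le\tau<H$,*

$$L(H,\tau,\eta,0)=\frac{\eta H}{\eta H+(1-\eta)\tau}>\eta .$$

*Proof sketch.* The agent acts optimally during the last $\tau$ steps. Before them it maximizes the expectation of $\varphi_c(V^*(s_{H-\tau}))$. Jensen's inequality bounds the loss, and a choice between a safe action and a gamble approaches the bound. ∎

Since $\varphi_c$ is concave, a truncated table of successes makes the agent *risk-averse* in the steps that the histories miss. Short histories are safe, however, if they chain together at single-state bottlenecks.

**Corollary 1.** *Let $0=t_0<\dots<t_n=H$, and suppose $g_i$ is the only state of $S_{t_i}$ from which winning is possible. Let table $i$ store the $t_i-t_{i-1}$ transitions before each visit to $g_i$. For any table weights with positive default weight, every policy that is greedy for its own replay values is optimal.*

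### 5.2 Persistent Exploration

Exploring at rate $\epsilon$ changes a policy's win probability by at most $\epsilon H$. Event tables can amplify this by a factor of order $\sqrt H$, and by no more. Let $\Phi$ be the standard normal distribution function.

**Theorem 3.** *(a) For all $H$, $\eta$ and $\epsilon$,*

$$L(H,H,\eta,\epsilon)\le \frac{H^{3/2}}{\sqrt{12}}\,\ln\frac1{1-\epsilon}.$$

*(b) If $H\to\infty$ and $\epsilon H^{3/2}\to\theta\in(0,\infty)$, then*

$$\sup_{\eta\in(0,1)} L(H,H,\eta,\epsilon)\;\longrightarrow\;2\Phi\big(\theta/\sqrt{48}\big)-1 .$$

*For each fixed $\eta$, moreover, $\liminf L(H,H,\eta,\epsilon)\ge\Phi(\eta\theta/\sqrt{192})-\tfrac12>0$.*

*Proof sketch.* In a steady state, $\ln\rho$ varies by about $\epsilon(H-t)$ at most across layer $t$. The resulting perturbations of the kernel add in squares, which gives a Gaussian shift of at most $\theta/\sqrt{12}$. For the lower bound, we make the better successor of every gamble more vulnerable to exploration, so that it is under-represented among the wins. ∎

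Thus the worst-case loss vanishes exactly when $\epsilon H^{3/2}\to0$. The upper bound does not depend on the number of states, on $\eta$, or on how rare wins are.

### 5.3 General Rewards

Suppose an action leads to an outcome $z$ in a finite set $Z$. The outcome has true return $G(z)$, replay weight $F(z)>0$, and update target $Y(z)$. An action with outcome distribution $p$ then receives the value $J(p)=\mathbb E_p[FY]/\mathbb E_p[F]$. Call $(F,Y)$ *order-preserving* if $\mathbb E_pG>\mathbb E_{p'}G$ implies $J(p)>J(p')$ for all $p,p'$. Ordinary Q-learning has $Y=G$ when the continuation after $z$ is deterministic.

We also define a *reward table* for any finite MDP, possibly with cycles, with rewards $r(s,a,s')\in[0,1]$ and discount $\gamma<1$. Each transition triggers an event with probability $r$. The event stores a history of independent random length $\tau$ with $\Pr(\tau>j)=\gamma^j$, and marks its last transition. Duplicates are kept. The update target depends on the source of the sample:

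| Source | Target |
|---|---|
| Default table | $\gamma\max_{a'}Q(s',a')$ |
| Reward table, unmarked | $\max_{a'}Q(s',a')$ |
| Reward table, marked | $1$ |

Under a stationary policy $b$, a transition has on average $r$ marked copies and $\sum_{j\ge1}\gamma^j\,\mathbb E[r_{t+j}\mid s_{t+1}=s']=\gamma V^b(s')$ unmarked ones. Let $c>0$ be the sampling probability of a reward-table entry divided by that of a default entry. With $U(s')=\max_{a'}U(s',a')$, the replay values solve

$$U(s,a)=\frac{\sum_{s'}P(s'|s,a)\big[c\,r(s,a,s')+\gamma(1+cV^b(s'))\,U(s')\big]}{1+cQ^b(s,a)}. \tag{2}$$

**Theorem 4.** *(a) If $G$ is not constant and $(F,Y)$ is order-preserving, then $F$ and $FY$ are affine functions of $G$. If also $Y=G$ and $F$ is not constant, then $G$ takes exactly two values.*

*(b) For every $c>0$ and every stationary $b$, equation (2) has a unique solution $U$. The policy $b$ is greedy for $U$ if and only if it is optimal at every state. In that case $U=cQ^*/(1+cQ^*)$.*

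Part (a) explains the restriction to win-or-lose tasks in Theorem 1. With ordinary targets and three return levels, such as an early win, a discounted late win and a loss, every nonconstant weighting misranks some pair of actions. Part (b) removes this obstacle by changing the targets, without importance weights or a model.

## 6 Recommendations on When to Skip the Correction

- For a win-or-lose objective, store whole winning episodes, or cut histories only at single-state bottlenecks.
- Anneal exploration. Do not rely on these guarantees for a fixed offline data set.
- Apply $\varphi_c^{-1}$ before reading learned values as probabilities.
- With step costs or other graded returns, correct the bias or change the targets.

## 7 Conclusions and Future Work

A table of complete wins can badly misstate the dynamics and still lead Q-learning to an optimal policy. We have proved this and given sharp worst-case losses for short histories and persistent exploration.

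The results are tabular and make no claim about learning speed. Theorem 1 assumes layered tasks and no eviction. Theorems 2, 3 and 4(b) describe steady states and do not assert convergence to them. Convergence remains open for MDPs with cycles, and for FIFO tables that forget at different rates.

## A Appendix: Theoretical Analysis

We first rewrite the replay Bellman equation in decoded values (Lemma 1) and bound the remaining distortion (Lemma 2). We then show that the iterates track the empirical replay values (Lemma 3) and prove the results in order.

### A.1 Decoding the Replay Values

**Lemma 1.** *Let $p$ be a distribution on a finite set, let $h$ and $W$ be $[0,1]$-valued functions on it, and let $c\ge0$. With $\rho=(1+ch)/(1+cW)$,*

$$\frac{\mathbb E_p[(1+ch)\varphi_c(W)]}{\mathbb E_p[1+ch]}=\varphi_c\!\left(\frac{\mathbb E_p[\rho W]}{\mathbb E_p[\rho]}\right).$$

*Proof.* The numerator on the left equals $(1+c)\mathbb E_p[\rho W]$. The denominator equals $\mathbb E_p[\rho]+c\,\mathbb E_p[\rho W]$. Divide both by $\mathbb E_p[\rho]$. ∎

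For a behavior policy $b$, define

$$W=\varphi_c^{-1}(U),\qquad \rho(s)=\frac{1+cV^b(s)}{1+cW(s)},\qquad \bar\rho(s,a)=\sum_{s'}P(s'|s,a)\rho(s').$$

By (1) and Lemma 1, on the last $\tau$ steps,

$$W(s,a)=\sum_{s'}\tilde P(s'|s,a)W(s'),\qquad \tilde P(s'|s,a)=\frac{P(s'|s,a)\rho(s')}{\bar\rho(s,a)}. \tag{3}$$

Also $W(s)=\max_aW(s,a)$, and $W$ and $U$ have the same greedy actions. At both terminal states $\rho=1$.

**Lemma 2.** *Let $\tau=H$ and $c>0$. For every $b$, we have $\rho\le1$ and $Q^b(s,a)\le W(s,a)$. In an $\epsilon$-steady state, $\rho(s)\ge(1-\epsilon')^{H-t}$ for $s\in S_t$, where $\epsilon'=\epsilon c/(1+c)$.*

*Proof.* Equation (3) gives

$$1+cQ^b(s,a)=\bar\rho(s,a)\,(1+cW(s,a)). \tag{4}$$

We use backward induction. If $\rho\le1$ on the next layer, then (4) gives $Q^b(s,a)\le W(s,a)\le W(s)$. Hence $\rho(s)\le1$.

For the lower bound, put $f=\sum_a\pi(a|s)(1+cQ^b(s,a))\le1+c$. Since $\pi$ is greedy, (4) and the induction hypothesis give $f\ge(1-\epsilon')^{H-t-1}(1+cW(s))$. Since $b\ge(1-\epsilon)\pi$,

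$$1+cV^b(s)\ge(1-\epsilon)f+\epsilon\ge\Big(1-\epsilon+\frac{\epsilon}{1+c}\Big)f=(1-\epsilon')f. \qquad ∎$$

Every steady state has $q>0$, and hence $c\ge\kappa$. Otherwise $c=0$ would make $\pi$ optimal, and then $q\ge(1-\epsilon)^HV^*(s_0)>0$.

### A.2 Convergence

Throughout this subsection the assumptions of Theorem 1 hold. Estimates hold almost surely for large $k$, and constants may depend on the task and the sample path. By Azuma's inequality and the Borel–Cantelli lemma, a martingale with bounded increments is almost surely $O(k^{2/3})$. We call this the *martingale bound*.

For $z=(s,a,s')$ with $P(s'|s,a)>0$, let $n_k(z)$ count the episodes among the first $k$ that contain $z$. Let $m_k(z)$ count the wins among those. Let $q_k$ be the fraction of the first $k$ episodes that are wins, and put $c_k=\kappa/q_k$. Once a win has occurred, update $k$ draws $z$ with probability

$$\frac{1-\eta}{kH}\big(n_k(z)+c_km_k(z)\big). \tag{5}$$

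Write $p_k(s,a)$ for the marginal of (5), $\hat P_k$ for its conditional kernel, and $U_k$ for the optimal values under $\hat P_k$.

**Lemma 3.** *We have $c_k=k^{o(1)}$. For $0<\delta<\min(\omega-\frac12,\,1-\omega)$, we have $\|Q_k-U_k\|_\infty=O(k^{-\delta})$.*

*Proof.* Given the past, episode $k$ follows any fixed feasible path with probability at least a positive constant times $\epsilon_k^H$. The martingale bound therefore gives $n_k(z)=k^{1-o(1)}$ and $q_k=k^{-o(1)}$. Thus $c_k=k^{o(1)}$ and $p_k(s,a)=k^{-o(1)}$.

Since $|q_{k+1}-q_k|\le1/k$, we have $|c_{k+1}-c_k|\le k^{-1+o(1)}$. Each weight $n_k(z)+c_km_k(z)$ is at least $k^{1-o(1)}$ and changes by at most $k^{o(1)}$ per episode. So $\hat P_k$ changes by at most $k^{-1+o(1)}$. The same holds for $U_k$, because finite-horizon optimal values are Lipschitz in the kernel.

We prove the tracking bound backward through the layers. At terminal states $V_k=U_k$. Fix a pair $(s,a)$ and assume the bound on the next layer. With $\nu_k=\alpha_kp_k(s,a)=k^{-\omega-o(1)}$, the update at this pair reads

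$$Q_{k+1}=Q_k+\nu_k(U_k+D_k-Q_k)+\alpha_k\xi_k.$$

Here $\xi_k$ is a bounded martingale difference, and

$$D_k=\sum_{s'}\hat P_k(s'|s,a)\big(V_k(s')-U_k(s')\big)=O(k^{-\delta}).$$

The martingale $\sum_jj^\delta\alpha_j\xi_j$ is bounded in $L^2$, so it converges. Summation by parts gives $M_k:=\sum_{j\ge k}\alpha_j\xi_j=O(k^{-\delta})$. For $e_k=Q_k-U_k+M_k$ we obtain

$$e_{k+1}=(1-\nu_k)e_k+\nu_k(D_k+M_k)+U_k-U_{k+1}.$$

Because $\delta<1-\omega$, there is a $C$ such that $|e_{k+1}|\le(1-\nu_k)|e_k|+C\nu_kk^{-\delta}$ for large $k$. Eventually also $\nu_k\ge2\delta/k$. From then on, $|e_k|\le Bk^{-\delta}$ with $B\ge2C$ implies

$$|e_{k+1}|\le Bk^{-\delta}(1-\nu_k/2)\le B(k+1)^{-\delta}.$$

Choosing $B$ large enough starts this induction. ∎

**Proof of Theorem 1.** Let $W_k=\varphi_{c_k}^{-1}(U_k)$. We prove two claims backward through the layers:

1. $W_k(s,a)\to Q^*(s,a)$.
2. Every greedy action of $Q_k$ at $s$ is eventually optimal.

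Assume both claims for all layers after that of $s$, and fix a feasible $z=(s,a,s')$. Let $b_k$ be the behavior policy in episode $k$. Claim 2 and $\epsilon_k\to0$ give $V^{b_k}(s')\to V^*(s')$. Apply the martingale bound to the increments

$$\mathbf 1\{z\text{ occurs in episode }k\}\,\big(\mathbf 1\{\text{episode }k\text{ wins}\}-V^{b_k}(s')\big).$$

Since $n_k(z)=k^{1-o(1)}$, this shows that $h_k(z):=m_k(z)/n_k(z)\to V^*(s')$. In the same way, the empirical kernel $P_k(s'|s,a)\propto n_k(z)$ converges to $P$.

Put $\rho_k(z)=(1+c_kh_k(z))/(1+c_kW_k(s'))$. If $V^*(s')=0$, then no feasible path from $s'$ wins. In that case $h_k(z)=W_k(s')=0$ and $\rho_k(z)=1$. If $V^*(s')>0$, then whatever the value of $c_k$,

$$|\rho_k(z)-1|\le\frac{|h_k(z)-W_k(s')|}{W_k(s')}\to0.$$

By (5), $\hat P_k\propto P_k\,(1+c_kh_k)$. Lemma 1 therefore gives

$$W_k(s,a)=\frac{\mathbb E_{P_k}[\rho_kW_k]}{\mathbb E_{P_k}[\rho_k]}\to Q^*(s,a),$$

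which is claim 1.

On $[0,1]$ we have $\varphi_c'\ge1/(1+c)$. So, in $U_k$, each optimal action eventually exceeds each suboptimal one by at least a positive constant times $1/(1+c_k)=k^{-o(1)}$. This dominates the error in Lemma 3 and proves claim 2.

Finally, claim 2 and the martingale bound give $q_k\to V^*(s_0)$. Hence $c_k\to c^*$ and $Q_k\to\varphi_{c^*}(Q^*)$. ∎

**Proof of Proposition 1.** Let $S_1=\{x,y,z\}$. At these states a good action wins with probability $1$, $\delta$ and $1-\delta$ respectively, and a bad action loses. At $s_0$, action $a_1$ leads to $z$. Action $a_2$ leads to $x$ with probability $\delta$, and otherwise to $y$.

Let $b$ take $a_2$ with probability $\zeta$. Let it take the good action with probability $1/2$ at $x$, and with probability $\zeta$ at $y$ and $z$. Then $0<q\le2\zeta$, so $c\to\infty$ as $\zeta\to0$. On $S_1$ we have $W=V^*$. Hence $\rho(x)\ge1/2$ and $\rho(y)\le\zeta+1/(c\delta)\to0$.

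By (3), $W(s_0,a_2)\to1$, while $W(s_0,a_1)=1-\delta$. For small $\zeta$ the greedy policy takes $a_2$ and wins with probability at most $2\delta$. ∎

### A.3 History Length

**Proof of Theorem 2.** In a $0$-steady state, $b=\pi$. Let $t\ge H-\tau$, and suppose $W=V^\pi=V^*$ on $S_{t+1}$. Then $\rho=1$ there, so (3) gives $W(s,a)=Q^*(s,a)$ on $S_t$. Since $\pi$ is greedy, $W=V^\pi=V^*$ on $S_t$ as well. By induction this holds down to layer $H-\tau$, which settles the case $\tau=H$.

For $\tau<H$, the earlier transitions are undistorted. Thus $\pi$ maximizes $\mathbb E\,\varphi_c(V^*(s_{H-\tau}))$. Using $\varphi_c(v)\ge v$, concavity, and $c=\kappa/q$,

$$V^*(s_0)\le\mathbb E^{\pi^*}\varphi_c(V^*(s_{H-\tau}))\le\mathbb E^{\pi}\varphi_c(V^\pi(s_{H-\tau}))\le\varphi_c(q)=\frac{q+\kappa}{1+\kappa}.$$

The loss $V^*(s_0)-q$ is therefore at most $g:=\kappa/(1+\kappa)$, which is the stated value.

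For the lower bound, give $s_0$ two actions and make later actions irrelevant. The *gamble* enters a surely winning chain with probability $g$, and otherwise a surely losing chain. The *safe* action enters a deterministic chain whose last step wins with probability $v\in(0,g)$.

If $b$ takes the safe action, then $q=v$. The first transition is undistorted, so the gamble has replay value $g$. The safe action has replay value $\varphi_c(v)=(v+\kappa)/(1+\kappa)>g$. This is a steady state with loss $g-v$. Let $v\to0$. ∎

**Proof of Corollary 1.** Between layers $t_{i-1}$ and $t_i$, only table $i$ and the default table contribute. The kernel there has the form (1) for some $c_i\ge0$, with $V^b$ and $Q^b$ replaced by probabilities of reaching $g_i$.

The replay kernel has the same support as $P$. So $U$ is positive at $g_i$ and zero elsewhere in $S_{t_i}$. After dividing by $U(g_i)$, the induction above shows that the policy maximizes the probability of reaching $g_i$ from $g_{i-1}$. The probability of winning is the product of these probabilities. ∎

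### A.4 Exploration

**Proof of Theorem 3(a).** Fix an $\epsilon$-steady state. Put $\lambda=-\ln(1-\epsilon)$ and $\lambda_t=\lambda(H-t-1)$. By Lemma 2, $\ln\rho\in[-\lambda_t,0]$ on $S_{t+1}$. For $s\in S_t$, Hoeffding's lemma gives

$$\mathrm{KL}\big(P(\cdot|s,a)\,\|\,\tilde P(\cdot|s,a)\big)=\ln\mathbb E_P\rho-\mathbb E_P\ln\rho\le\lambda_t^2/8.$$

Under any policy, the trajectory laws for $P$ and $\tilde P$ thus have divergence at most $\lambda^2H^3/24$. By Pinsker's inequality, their total variation distance is at most $\lambda H^{3/2}/\sqrt{48}$. By (3), $\pi$ is optimal for $\tilde P$. Applying the distance bound to both $\pi^*$ and $\pi$ proves (a). ∎

**Proof of Theorem 3(b), upper bound.** Lemma 2 gives

$$c\,\big(W(s_0)-V^b(s_0)\big)=(1-\rho(s_0))(1+cW(s_0))\le\epsilon'H(1+c)=c\,\epsilon H.$$

Coupling $b$ with $\pi$ gives $V^b(s_0)-V^\pi(s_0)\le\epsilon H$. The loss is therefore at most $V^*(s_0)-W(s_0)+2\epsilon H$, and $\epsilon H\to0$.

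Run $\pi^*$ under $P$. Let $\ell_t=\rho(s_{t+1})/\bar\rho(s_t,a_t)$, so that $\Lambda=\prod_t\ell_t$ is the likelihood ratio of $\tilde P$ to $P$. Since $W(s_0)$ is at least the value of $\pi^*$ under $\tilde P$,

$$V^*(s_0)-W(s_0)\le\mathbb E(1-\Lambda)_+ .$$

Given the past, $\ell_t$ has mean 1, and its largest and smallest values have ratio at most $e^{\lambda_t}$. Its range therefore has length at most $d_t=e^{\lambda_t}-1$, and its variance is at most $v_t=d_t^2/4$. In our limit,

$$\max_td_t\to0,\qquad \sum_td_t^3\to0,\qquad \sum_tv_t\to\theta^2/12.$$

For a standard normal $N$, define $B_v(x)=\mathbb E\big(1-xe^{\sqrt vN-v/2}\big)_+$ for $x>0$. This function is convex in $x$ and satisfies

$$B_v(x)\ge(1-x)_+,\qquad \partial_vB_v=\tfrac12x^2B_v'',\qquad B_v(1)=2\Phi(\sqrt v/2)-1.$$

Fix $\delta>0$. As a function of $\ln x$, $B_v$ is a Gaussian smoothing of a bounded function. Hence $x^3B_v'''$ and $\partial_v^2B_v$ are bounded uniformly over $x>0$ and $v\ge\delta$. Taylor expansion in $x$ and then in $v$ gives, for large $H$,

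$$\mathbb E[B_v(x\ell_t)\mid\text{past}]\le B_v(x)+\tfrac12v_tx^2B_v''(x)+C_\delta d_t^3\le B_{v+v_t}(x)+C'_\delta d_t^3.$$

Applying this from the last step to the first yields

$$\mathbb E(1-\Lambda)_+\le\mathbb EB_\delta(\Lambda)\le B_{\delta+\sum_tv_t}(1)+o(1).$$

The error is uniform over tasks, steady states and $\eta$. Let $H\to\infty$ and then $\delta\to0$ to obtain $2\Phi(\theta/\sqrt{48})-1$. ∎

**Proof of Theorem 3(b), lower bound.** Fix $\eta$ and $w_0\in(0,1)$, and take $H$ large. Put $\psi=\kappa w_0/(1+\kappa w_0)$ and $\beta=\psi\theta/\sqrt{48}$. For $0\le m\le H-2$, define

$$R_m=\frac{1-\psi(1-\epsilon)\big(1-(1-\epsilon)^m\big)}{1-\epsilon},\qquad p_m=\frac{R_m}{1+R_m}.$$

*The task.* For $t\le H-1$, layer $t$ contains the tree nodes $x\in\{+,-\}^t$. Each node has a prize $w(x)$, specified below. At a leaf, where $t=H-1$, both actions win with probability $w(x)$. An inner node has two actions:

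- *Go* leads to $x+$ or $x-$ with probability $1/2$ each.
- *Quit* enters a private corridor of $H-1-t$ states.

In the corridor, *continue* moves forward deterministically, and at the last state it wins with probability $w(x)$. If $x$ ends in $+$, the other corridor action leads to a sure loss. Otherwise it has the same effect as continue.

*The prizes.* Write $\sigma_m\in\{\pm1\}$ for the sign drawn on entering layer $H-1-m$. Put

$$T=\frac{\sum_mm\,\sigma_m}{(\sum_mm^2)^{1/2}}.$$

A leaf has prize $1-1/H$ if $T\ge-\beta$, and prize $w_0$ otherwise. An inner node whose children lie in layer $H-1-m$ has prize

$$w(x)=p_m\,w(x+)+(1-p_m)\,w(x-)+H^{-2}.$$

All prizes lie in $[w_0,1]$. The leaf prize is nondecreasing in each sign, and $p_m$ depends only on the layer. Hence $w(x+)\ge w(x-)$.

*The steady state.* Let $\pi$ always quit and continue, and let $b$ take the other action with probability $\epsilon$. Then $q>0$, so $c\ge\kappa$. Corridor transitions are deterministic until the last step, and $\rho=1$ at terminal states. So (3) gives $W(x,\text{quit})=w(x)$, and continuing is greedy.

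We show by backward induction that $W(x)=w(x)$ and that quitting is strictly greedy at inner nodes. The equality is clear at leaves. Assume it for the children $x\pm$ in layer $H-1-m$. If they are inner nodes, Lemma 2 gives $Q^b(x\pm,\text{go})\le w(x\pm)$. Consequently

$$V^b(x+)\le\big((1-\epsilon)^{m+1}+\epsilon\big)\,w(x+),\qquad V^b(x-)\ge(1-\epsilon)\,w(x-).$$

Both bounds also hold at leaves, where $m=0$. Since $cw/(1+cw)\ge\psi$ for every prize $w$, it follows that

$$\rho(x+)\le1-\psi(1-\epsilon)\big(1-(1-\epsilon)^m\big),\qquad\rho(x-)\ge1-\epsilon.$$

Thus $\tilde P(x+|x,\text{go})\le p_m$, and (3) gives $W(x,\text{go})\le w(x)-H^{-2}$. This completes the induction, so $(\pi,b)$ is an $\epsilon$-steady state.

*The loss.* Always going earns the mean leaf prize under fair signs. The policy $\pi$ earns $w(s_0)$. This is within $1/H$ of the mean leaf prize under independent signs with $\Pr(\sigma_m=1)=p_m$.

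Uniformly in $m$, we have $2p_m-1=-\psi\epsilon m/2+O(1/H)$. Also $\sum_mm^2\sim H^3/3$. Under the biased signs, $T$ therefore has mean tending to $-\psi\theta/\sqrt{12}=-2\beta$ and variance tending to 1. Its summands are $O(H^{-1/2})$, so the Lindeberg central limit theorem applies under both laws. The probability of $T\ge-\beta$ tends to $\Phi(\beta)$ under fair signs and to $1-\Phi(\beta)$ under biased signs. Hence

$$\liminf L(H,H,\eta,\epsilon)\ge(1-w_0)\big(2\Phi(\psi\theta/\sqrt{48})-1\big).$$

Taking $w_0=1/2$ gives $\psi=\eta/(2-\eta)\ge\eta/2$, which proves the claim for fixed $\eta$. Letting $\eta\to1$ and then $w_0\to0$ matches the upper bound. ∎

### A.5 General Rewards

**Proof of Theorem 4(a).** Fix $g$ strictly between $\min G$ and $\max G$, and let $p$ and $p'$ both have mean return $g$. Mix into $p$ a small point mass at a maximizer of $G$. Order preservation and continuity give $J(p)\ge J(p')$. By symmetry, $J$ has a constant value $j(g)$ on all distributions with mean return $g$.

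These distributions include one of full support, so they span the hyperplane $\{u\in\mathbb R^Z:\sum_zu(z)(G(z)-g)=0\}$. The vector $F\cdot(Y-j(g))$ is orthogonal to all of them. Therefore, for some scalar $k(g)$,

$$F\cdot(Y-j(g))=k(g)\,(G-g).$$

Take two levels $g_1<g_2$, so that $j(g_1)<j(g_2)$. Subtracting their identities shows that $F$ is affine in $G$. Either identity then shows that $FY$ is affine in $G$.

If $Y=G$ and $F$ has nonzero slope, then every value of $G$ is a root of one quadratic with nonzero leading coefficient. There are at most two such values. ∎

**Proof of Theorem 4(b).** The coefficients of $U(s')$ in (2) are nonnegative and sum to

$$\frac{\gamma+c\gamma\,\mathbb E_PV^b}{1+c\,\mathbb E_Pr+c\gamma\,\mathbb E_PV^b}<1.$$

So the right side of (2) is a contraction in the maximum norm. The same is true when the maximum over actions is replaced by an average under any policy.

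Define

$$u(s,a)=\frac{cQ^b(s,a)}{1+cQ^b(s,a)},\qquad \mu(a|s)=b(a|s)\,\frac{1+cQ^b(s,a)}{1+cV^b(s)}.$$

Then $\mu$ is a policy with the same support as $b$, and $\sum_a\mu(a|s)u(s,a)=cV^b(s)/(1+cV^b(s))$. Substituting this average for $U(s')$ in (2) turns the numerator into $c\,\mathbb E_P[r+\gamma V^b]=cQ^b(s,a)$. Thus $u$ is the unique solution of the $\mu$-averaged equation.

If $b$ is greedy for $U$, then so is $\mu$. In that case $U$ solves the averaged equation, so $U=u$. Since $u$ is strictly increasing in $Q^b$, the policy $b$ is greedy for $Q^b$ and is therefore optimal.

Conversely, if $b$ is optimal, then $\mu$ is greedy for $u$. So $u$ solves (2), which gives $U=u=cQ^*/(1+cQ^*)$, and $b$ is greedy for $U$. ∎
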